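# Beyond Reliability Mass: A Capacity Law for Weighted Change Point Localization under Geometric Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted change point methods for mixed human–LLM text measure the evidence in a passage by adding up the reliabilities of its sentences. We show that this measure fails under geometric β-mixing, and we identify its replacement. Suppose the noise has Gaussian or Student marginals with arbitrary known scales. No weight cap or stationarity is assumed. The minimax error exponent for detecting a shift on a passage then equals an explicit non-additive *capacity*, up to additive and multiplicative constants that depend only on the marginal law and the mixing parameters. The lower bound builds a least favorable noise law for every sequence of scales, and holds even when that law is disclosed. A scan recovers the number and positions of changes at capacity $O(\log(N/\delta))$, which is optimal in order when the failure probability $\delta$ is polynomially small in the document length $N$. Reordering the same scales can move the exponent from order $n$ to order $n^2$. For Gaussian marginals, uncapped weights and $\delta=N^{-\alpha}$, the sharp worst-case requirement on inverse-variance mass for a jump $\kappa$ has order $\log^2N/\kappa^2$.

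## 1 Introduction

Finding where a document passes from a human to a language model is a change point problem whose observations, one detector score per sentence, differ widely in precision. Li et al. (2026) showed that for independent sub-Gaussian scores the difficulty is governed by the *reliability mass* $\sum_i\sigma_i^{-2}$ of a passage.

Tian et al. (2026) carried this geometry to heavy tails and dependence. Their method, RWCP, caps the weights. Under geometric β-mixing it localizes a jump $\kappa$ to within mass $O(\log^4(eN)\log(N/\delta)/\kappa^2)$. Their optimality result concerns independent Gaussian scores, and they note that it covers neither dependence nor active caps.

Closing this gap requires a different geometry. Two reliable sentences that are far apart give two pieces of evidence, whereas two adjacent ones may fail together. The same is true of groups of sentences at every scale, so the answer depends on where the reliable sentences lie.

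We give the answer for every arrangement. Let $a_i$ be the information in sentence $i$. It has order $\kappa^2/\sigma_i^2$ for Gaussian noise and $\log(1+\kappa^2/\sigma_i^2)$ for Student noise. The capacity of a passage is determined by

$$
\mathcal C[s,e]=\max\Big\{\max_{s\le i\le e}a_i,\ \max_{s\le u<v\le e}\min\big(v-u,\ \mathcal C[s,u]+\mathcal C[v,e]\big)\Big\}.\tag{1}
$$

Evidence from two parts adds, but only up to the length of the gap between them. For these two marginal families, we prove that $\mathcal C$ is the minimax error exponent over geometrically β-mixing noise, up to constants.

The main step is the lower bound. A multiscale construction makes it unusually likely that all sentences of a passage mislead at once. Its perturbations cancel exactly whenever a long stretch is left unobserved, which preserves mixing. The same construction produces a feasible point for the optimization problem that defines $\mathcal C$, and so certifies its own sharpness. Appendix A discusses earlier work and Appendix B contains the proofs.

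## 2 Capacity-Based Segmentation

We first turn score reliability into information and capacity, and then use capacity to calibrate a scan.

### 2.1 Scores, information, and capacity

Scores $Y_1,\dots,Y_N$ have unknown boundaries $0=\tau_0<\dots<\tau_{K+1}=N$. Segment $I_j=(\tau_{j-1},\tau_j]$ has level $\theta_j$, and the jumps are $\kappa_j=|\theta_{j+1}-\theta_j|>0$. For a vector $a$, write $a(A)=\sum_{i\in A}a_i$. A *run* of an ordered family is a set of consecutive members.

**Definition 2.1 (Score model).** There are known nondecreasing functions $\chi_i:\mathbb R\to[-1,1]$, and known continuous nondecreasing functions $\gamma_i:[0,\infty)\to[0,1)$ with $\gamma_i(0)=0$, such that for $i\in I_j$ and $t>0$,

$$
\mathbb E\chi_i(Y_i-\theta_j+t)\ge\gamma_i(t),\qquad \mathbb E\chi_i(Y_i-\theta_j-t)\le-\gamma_i(t).
$$

The *information* of unit $i$ at jump $\kappa$ is $a_i(\kappa)=-\log\{1-\gamma_i(\kappa/5)^2\}$.

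This includes the Huber-location model of Tian et al. (Appendix B.5). Our lower bounds use a smaller class.

**Definition 2.2 (Location model).** Here $Y_i=\theta_j+\sigma_i\xi_i$ for $i\in I_j$, with known $\sigma_i>0$. Each $\xi_i$ has law $F$, which is standard Gaussian or a fixed Student law. We take $\chi_i=\operatorname{sign}$ and $\gamma_i(t)=\mathbb P(|\xi_i|\le t/\sigma_i)$.

**Definition 2.3 (Capacity).** A vector $\mu\ge0$ is *dispersed* if every run $W$ of at least two points of its support contains two consecutive points at distance at least $\mu(W)$. For a profile $a\ge0$, set

$$
\mathcal C_a(A)=\max\{\mu(A):0\le\mu\le a\mathbf 1_A,\ \mu\text{ dispersed}\}.
$$

Write $\mathcal C_\kappa$ when $a=a(\kappa)$, and put $d_\kappa(u,v)=\mathcal C_\kappa((u\wedge v,u\vee v])$.

**Proposition 2.4 (Basic properties).** Capacity is monotone in $a$ and $A$ and subadditive in $A$. It satisfies $\mathcal C_{\lambda a}\le\lambda\mathcal C_a$ for $\lambda\ge1$, obeys (1) on intervals, and

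$$
\lfloor\sqrt{a(A)}\rfloor\le\mathcal C_a(A)\le a(A).\tag{2}
$$

Hence $d_\kappa$ is a pseudometric, and all interval capacities of a profile can be computed in $O(N^4)$ operations.

### 2.2 A confidence-interval scan

For an interval $A$ and resolution $r>0$, Appendix B.2 defines an estimate $\widehat\theta_{A,r}$ and a constant $L$ that depends only on the mixing parameters. The estimate is a weighted vote among cells cut from an optimal dispersed vector. Set

$$
\Lambda=8L\log(9N^2/\delta),\qquad r_A=\min\{r:\mathcal C_r(A)\ge\Lambda\},
$$

and discard $A$ if there is no such $r$. The minimum is otherwise attained, because (1) is continuous in the profile. Attach to $A$ the closed confidence interval with center $\widehat\theta_{A,r_A}$ and radius $r_A/5$.

A range has a *conflict* if two of its subintervals have disjoint confidence intervals. Starting from $s=1$, find the first $e$ for which $[s,e]$ has a conflict, report the boundary $e-1$, and restart from $s=e$. Stop when no conflict is found. The scan does not use the levels, the jumps, or $K$.

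## 3 Theoretical Guarantees

We state the recovery guarantee and then the construction that matches it. For random vectors $X$ and $X'$, let $\beta(X,X')$ be the total variation distance between their joint law and the product of their laws.

**Assumption 3.1 (Dependence).** For known $b>0$ and $B\ge1$,

$$
\beta(k):=\max_s\beta(Y_{\le s},Y_{\ge s+k})\le Be^{-bk},\qquad k\ge1.
$$

**Lemma 3.2 (Interval estimation).** In the score model under Assumption 3.1, every interval $A\subseteq I_j$ and every $r>0$ satisfy

$$
\mathbb P\big(|\widehat\theta_{A,r}-\theta_j|>r/5\big)\le9\exp\{-\mathcal C_r(A)/(8L)\}.
$$

**Theorem 3.3 (Count recovery and localization).** In the score model under Assumption 3.1, suppose that $\mathcal C_{\kappa_j}(I_j)\ge2\Lambda$ and $\mathcal C_{\kappa_j}(I_{j+1})\ge2\Lambda$ for all $1\le j\le K$. With probability at least $1-\delta$, the scan returns exactly $K$ boundaries and

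$$
d_{\kappa_j}(\widehat\tau_j,\tau_j)<\Lambda\qquad(1\le j\le K).
$$

The theorem places no upper bound on weights or jumps, and one sentence may carry most of a segment's information. Our main result is the converse.

**Theorem 3.4 (Least favorable noise for every profile).** Fix $F$ as in Definition 2.2 and $b>0$. There is a constant $C=C(F,b)$ with the following property. For every $N$, all scales $\sigma_1,\dots,\sigma_N>0$, every $\kappa>0$ and every interval $A$, there is a random vector $\xi$ with marginals $F$ and $\beta(k)\le e^{-bk}$ such that

$$
1-\operatorname{TV}\Big(\mathcal L\big((\sigma_i\xi_i)_i\big),\ \mathcal L\big((\sigma_i\xi_i+\kappa\mathbf 1_A(i))_i\big)\Big)\ \ge\ \varepsilon(A):=e^{-C\{1+\mathcal C_\kappa(A)\}}.
$$

**Corollary 3.5 (Capacity law).** Consider the location model under Assumption 3.1.

1. The minimax sum of error probabilities $R(A)$ for testing the level vector $0$ against $\kappa\mathbf 1_A$ satisfies
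$$
e^{-C\{1+\mathcal C_\kappa(A)\}}\le R(A)\le18e^{-\mathcal C_\kappa(A)/(8L)}.
$$
2. If $A\subseteq[2,N-1]$, every estimator of $K$ errs with probability at least $\varepsilon(A)/2$ under one of these two level vectors.
3. Let $1\le\tau<\tau'<N$, let $A=(\tau,\tau']$, and let $d$ be any pseudometric on boundaries. For a single jump $\kappa$ placed at one of $\tau,\tau'$, every estimator has $d$-error at least $d(\tau,\tau')/2$ with probability at least $\varepsilon(A)/2$ in one of the two cases.

All three lower bounds hold under the noise law of Theorem 3.4, even if the estimator knows that law.

Passages of capacity below $C^{-1}\log\{1/(2\delta)\}-1$ therefore cannot be resolved at confidence $1-\delta$. For $\delta\le N^{-\alpha}$ with fixed $\alpha>0$ and large $N$, this threshold has the same order as $\Lambda$.

## 4 Consequences for Reliability Weights

### 4.1 The order of the weights matters

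**Proposition 4.1 (Rearrangement).** Let $N=n^3$. Give $n$ units information $n$ and all other units information $1/N$. The whole document has capacity at most $n+1$ when the reliable units are adjacent, and at least $n^2$ when they are spaced $n^2$ apart.

Every positive profile arises from some scales in the location model. The two arrangements thus have error exponents of order $n$ and $n^2$, and by (2) this quadratic gap is the largest possible.

A mass of the form $\sum_if(\sigma_i)$ takes the same value on both arrangements. No choice of $f$, capped or otherwise, can therefore describe the exponent. Position-dependent weights also fail to describe it on all intervals. In the adjacent arrangement, each reliable unit has capacity $n$, and so does their union.

### 4.2 The best guarantee in terms of mass

Let $\Phi(x,h)$ be the supremum of $a(A)$ over all finite intervals and profiles with $\max_ia_i\le h$ and $\mathcal C_a(A)<x$. This is the mass needed to force capacity $x$ in every arrangement.

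**Theorem 4.2 (Sharp mass threshold).** For $x\ge1$ and $h>0$, put $\bar h=\min(h,x)$ and $\Psi=x+x\bar h\log_2(2x/\bar h)$. Then

$$
\Psi/4\le\Phi(x,h)\le8\Psi.
$$

**Corollary 4.3 (With and without a cap).** Consider the Gaussian location model under Assumption 3.1, with all jumps equal to $\kappa$, $\delta=N^{-\alpha}$ for fixed $\alpha>0$, and $N$ large. Put

$$
\Psi_N=\begin{cases}\log^2N&\text{if the scales are unrestricted},\\ \log N\log\log N&\text{if }\kappa^2\sigma_i^{-2}\le h\text{ for a fixed }h.\end{cases}
$$

If every segment has inverse-variance mass at least $C'\Psi_N/\kappa^2$, then with probability at least $1-\delta$ the scan recovers $K$ and misplaces mass at most $C'\Psi_N/\kappa^2$ at each boundary. No estimator improves the order of either the mass requirement or the error uniformly over the allowed scales.

Theorem 4.2 also applies under the location and curvature assumptions of Tian et al., with weights $w_i\le w_{\max}$, jumps at most their curvature radius, and geometric mixing. Let $x=\log(9N^2/\delta)$. The segment mass that the scan needs, and its error in their weighted distance, are both

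$$
O\big(x/\kappa_j^2+w_{\max}\,x\log x\big).\tag{3}
$$

Their error bound for RWCP has order $x\log^4(eN)/\kappa_j^2$.

## 5 Discussion and Conclusion

Under geometric β-mixing, the evidence in a passage is the largest part of its information that can be dispersed. For Gaussian and Student marginals this gives matching bounds for every reliability profile. Guarantees in terms of mass arise as the worst case over arrangements.

The results are sharp up to constants, and they require known scales and mixing bounds. The least favorable noise is identically distributed but need not be stationary, which the model of Tian et al. permits. For fixed $\delta$ we do not determine when the $\log N$ term in $\Lambda$ is needed. The upper bounds concern the scan of Section 2.2 rather than RWCP, and we make no empirical claims.

## Appendix A: Related Work

**Weighted and robust segmentation.** The closest papers are Tian et al. (2026) and Li et al. (2026). Both prove their lower bounds under independence. Theorem 4 of Li et al. retains the additive mass under a dependence condition that holds uniformly over conditioning histories. Corollary 4.3 shows that geometric β-mixing cannot replace that condition. Verzelen et al. (2020) give sharp rates for independent homoscedastic noise. Cho and Kirch (2022) allow heavy tails and dependence, and Tang et al. (2026) treat heavy tails and contamination online. We know of no earlier two-sided bound for arbitrary reliability profiles under mixing.

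**Concentration under mixing.** Bryc and Dembo (1996) showed that geometric mixing does not imply a large deviation principle. Merlevède et al. (2009) proved Bernstein inequalities by restricting sums to Cantor-like sets. Dispersed vectors are a weighted form of that device, and Theorem 3.4 shows that optimizing over them loses only a constant in the exponent. Recursion (1) resembles the implicit norms of Figiel and Johnson (1974), although we use no result from that theory.

**Borrowed tools.** Voting among cells is the median-of-means idea; see Lerasle and Oliveira (2011). Declaring a change when local confidence sets conflict follows Frick et al. (2014) and Fryzlewicz (2021). Adding a product of zero-mass signed measures is the classical way to alter a joint law while fixing its lower-order marginals. Bradley and Pruss (2009) use limited independence across many scales for a different counterexample. What we add is the profile-adapted hierarchy and its certificate of optimality.

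## Appendix B: Theoretical Proofs

We use three standard facts.

- A pair whose law is within total variation $\eta$ of some product law has $\beta\le3\eta$.
- Applying the same Markov kernel to two laws does not increase their total variation distance.
- Le Cam's inequality states that $\int\min(dP,dQ)\ge\frac12(\int\sqrt{dP\,dQ})^2$ (Tsybakov, 2009, Lemma 2.3).

### B.1 Capacity and thinning

**Proof of Proposition 2.4.** Suppose $0\le\mu'\le\mu$ and $\mu$ is dispersed. A run of the support of $\mu'$ spans a run of the support of $\mu$ with at least as much mass, and every gap of the latter lies in a gap of the former. So $\mu'$ is dispersed. Restricting or scaling a feasible vector now gives subadditivity and the scaling bound. Monotonicity is immediate.

If dispersed vectors converge to $\mu$, they eventually dominate $(1-\epsilon)\mu$ for each $\epsilon>0$, so $\mu$ is dispersed. The maximum is therefore attained.

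For "$\le$" in (1), take an optimal vector. If it has at least two support points, split it at the gap that the definition provides for the whole support. For "$\ge$", a single atom is dispersed. One may also add optimal vectors on $[s,u]$ and $[v,e]$ and scale the sum down to mass at most $v-u$. The result is dispersed because every run meeting both sides contains a gap of at least $v-u$.

For (2), let $k=\lfloor\sqrt{a(A)}\rfloor\ge1$. Some residue class modulo $k$ carries mass at least $k$. Scaling it to mass $k$ gives a dispersed vector. ∎

**Lemma B.1 (Thinning).** Let $U_1<\dots<U_n$ be disjoint integer intervals. Suppose every run of $r\ge1$ of them has a member with at least $\eta r$ elements, or two consecutive members at distance at least $\eta r$. Then there is a subfamily of size $\lfloor n/3\rfloor$ in which every run of $r\ge2$ has two consecutive members at distance at least $\eta(r-1)$.

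*Proof.* Split the family into consecutive triples. From each complete triple keep the shorter of its first two members, and call the other its partner.

Take a run of $r$ kept intervals. At least $r-1$ original intervals lie strictly between its first and last members, and we apply the hypothesis to them. A long gap or a long discarded member separates two consecutive kept intervals. A long kept member has a discarded partner that is at least as long and also lies inside the run. ∎

### B.2 Estimation and exact recovery

**Proof of Lemma 3.2.** Replace $b$ by $\min(b,1)$, and set

$$
M=(12+2\log B)/b,\qquad v_0=1+4B/b,\qquad L=e^6v_0(1+M).
$$

Write $\gamma_i=\gamma_i(r/5)$ and $\mathcal C=\mathcal C_r(A)$. For an interval $U\subseteq A$, define the nonincreasing function

$$
T_U(t)=\sum_{i\in U}\gamma_i\chi_i(Y_i-t),
$$

and the error event $E_U=\{T_U(\theta_j+r/5)\ge0\}$. We construct disjoint intervals $U$, called cells, and weights $m_U\ge6$ such that:

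1. $\mathbb P(E_U)\le e^{-m_U}$;
2. every run $W$ of at least two cells contains a gap $g$ with $\beta(g)\le e^{-m(W)}$;
3. the total weight $m$ is at least $\mathcal C/(2L)-6$.

Take an optimal dispersed vector. Either its entries of size at least $M$, or its entries below $M$, carry at least half its mass. Let $\mu$ be that part, which is again dispersed.

*Large entries.* Use the support points as singleton cells, with weights $b\mu_i/2$. Markov's inequality for $1+\chi_i$ gives $\mathbb P(E_{\{i\}})\le1-\gamma_i\le e^{-\mu_i}$. A run $W$ has a gap $g\ge\mu(W)\ge M$, so $\beta(g)\le e^{-b\mu(W)/2}$. Finally, $m\ge b\mathcal C/4\ge\mathcal C/(2L)$.

*Small entries.* Group the support greedily into at least $\mathcal C/(4L)-1$ runs, each of mass in $[L,2L)$. Their hulls satisfy Lemma B.1 with $\eta=L$. Use the thinned family as cells, each with weight 6. Property 3 follows by counting. Property 2 holds because $Be^{-bL(k-1)}\le e^{-6k}$ for $k\ge2$.

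For property 1, note that $\gamma_i^2\ge1-e^{-\mu_i}\ge\mu_i/(1+M)$. Hence $\Gamma=\sum_U\gamma_i^2\ge L/(1+M)$. Covariances of the $\chi_i$ at lag $k$ are at most $2\beta(k)$ in absolute value. So $T_U(\theta_j+r/5)$ has mean at most $-\Gamma$ and variance at most $v_0\Gamma$. Chebyshev's inequality gives $\mathbb P(E_U)\le v_0/\Gamma\le e^{-6}$.

*The vote.* Every nonempty family $\mathcal U$ of cells satisfies

$$
\mathbb P\Big(\bigcap_{U\in\mathcal U}E_U\Big)\le2^{|\mathcal U|-1}e^{-m(\mathcal U)}.
$$

For one cell this is property 1. Otherwise, split $\mathcal U$ at the gap that property 2 provides for the run it spans. Induction bounds the probability by $(2^{|\mathcal U|-2}+1)e^{-m(\mathcal U)}$.

There are at most $m/6$ cells. By a union bound, the erring cells have weight at least $m/2$ with probability at most $4^{m/6}e^{-m/2}\le e^{-m/4}$. The same holds for the events $\{T_U(\theta_j-r/5)\le0\}$. Define

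$$
\widehat\theta_{A,r}=\sup\Big\{t:\sum_Um_U\mathbf 1\{T_U(t)\ge0\}\ge m/2\Big\},
$$

with value zero if the supremum is not finite. Its error exceeds $r/5$ with probability at most $2e^{-m/4}\le9e^{-\mathcal C/(8L)}$. This bound is trivial when there are no cells. ∎

**Proof of Theorem 3.3.** By Lemma 3.2 and a union bound, with probability at least $1-\delta$ every retained interval lying in one segment has a confidence interval containing that segment's level. On this event, no range inside a segment has a conflict.

Let $e_0=1$, and let $e_j\in I_{j+1}$ be the first index with $\mathcal C_{\kappa_j}((\tau_j,e_j])\ge\Lambda$. We claim that $\mathcal C_{\kappa_j}([e_{j-1},\tau_j])\ge\Lambda$. For $j=1$ this follows from the hypothesis. For $j>1$, put $\kappa=\min(\kappa_{j-1},\kappa_j)$. Then $\mathcal C_\kappa(I_j)\ge2\Lambda$ and $\mathcal C_\kappa((\tau_{j-1},e_{j-1}-1])<\Lambda$, so subadditivity proves the claim.

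The confidence intervals of $[e_{j-1},\tau_j]$ and $(\tau_j,e_j]$ thus lie within $2\kappa_j/5$ of $\theta_j$ and $\theta_{j+1}$ respectively, and are disjoint. A pass that starts in $(\tau_{j-1},e_{j-1}]$ therefore stops in $(\tau_j,e_j]$. By induction $\tau_j\le\widehat\tau_j<e_j$ for every $j$, which gives the error bound. The last pass starts in $I_{K+1}$ and finds no conflict. ∎

### B.3 The multiscale construction

**Lemma B.2 (Labels with a certificate).** Let $x_1<\dots<x_n$ be real numbers, and let $q_1,\dots,q_n$ be positive integers with

$$
x_{u+1}-x_u\ge\max(q_u,q_{u+1}).\tag{4}
$$

For every $D\ge1$, there are a random $Z\in\{0,1,2\}^n$ and integers $0\le\mu_u\le q_u$ such that:

- **(a)** $\mathbb P(Z_u=1)=\mathbb P(Z_u=2)=e^{-Dq_u}$;
- **(b)** $\beta(Z_{\le u},Z_{\ge v})\le6e^{-D(x_v-x_u)/4}$ for $u<v$;
- **(c)** $\mathbb P(Z\equiv z)\ge\exp(-e^3D\sum_u\mu_u)$ for $z=1,2$;
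- **(d)** every run $W$ of at least two support points of $\mu$ has consecutive members $u<v$ with $x_v-x_u\ge\mu(W)/224$.

*Proof.* Identify $u$ with the point $x_u$, and put $\ell_j=4^j$. A *$j$-cluster* is a maximal run of points whose consecutive distances are less than $\ell_j$.

**Step 1: a tree with costs.** We build nested partitions of the points into runs, called nodes. Nodes at different levels count as distinct even when they contain the same points, and "descendant" always means proper descendant. Each node $I$ receives an integer cost $y(I)$. The level-0 nodes are the points, with costs $q_u$.

To form level $j\ge1$, read the level-$(j-1)$ nodes from left to right inside each $j$-cluster with at least two points. Close a group as soon as its costs sum to at least $8\ell_j$. Closed groups are *full* nodes. The remainder of a cluster, if nonempty, is a node that is not full, and so is a one-point cluster.

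Let $\Sigma(I)$ be the total cost of the children of $I$. We will always choose $y(I)\le\Sigma(I)$, so that $y(I)\le q(I)$. In a $j$-cluster with at least two points, every level-$j$ node $I$ satisfies

$$
y(J)\le3\ell_j\ \text{ for each child }J,\qquad\Sigma(I)\le12\ell_j.\tag{5}
$$

Indeed, every point of the cluster has $q_u<\ell_j$ by (4), which handles one-point children. Any other child costs at most $12\ell_{j-1}=3\ell_j$ by induction. The closing rule then gives $\Sigma(I)<11\ell_j$.

Let $I$ be full. By (4), its real convex hull has length at least $q(I)-\ell_j\ge7\ell_j$. Partition the hull into $m\ge7$ intervals, called *pieces*, of equal length in $[\ell_j,2\ell_j)$. The points in a piece form a *block*. Each block $V$ is nonempty because gaps are shorter than $\ell_j$, and (4) gives $q(V)\le3\ell_j$.

For a union of blocks $S\subsetneq I$, let $\mathcal M(S)$ be the set of highest descendants of $I$ contained in $S$. These nodes partition $S$. Define

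$$
y^*=\max_{S\subsetneq I}\sum_{J\in\mathcal M(S)}y(J),
$$

where $S$ ranges over unions of blocks, and let $S^*$ attain the maximum. The children contained in the first block cost at most $3\ell_j$ in total, and at most one other child meets that block. Taking $S$ to be its complement gives

$$
y^*\ge8\ell_j-6\ell_j\ge\ell_j.\tag{6}
$$

Call $I$ *dense* if it is full and $m\le2^j$. Set

$$
y(I)=\begin{cases}\min\{\Sigma(I),\ y^*+(j+1)m\}&\text{if }I\text{ is dense},\\ \Sigma(I)&\text{otherwise}.\end{cases}
$$

Stop at a level $j_*$ with $\ell_{j_*-1}>x_n-x_1+\sum_uq_u$. That level has a single node, the root.

**Step 2: the laws.** We define a probability law $\pi_I$ on $\{0,1,2\}^I$ for each node. Let $\bar\pi_I$ be the product of the children's laws, and let $\delta_{z,S}$ be the point mass at the constant label $z$ on $S$. We maintain

$$
\pi_I\ge\tfrac12\bar\pi_I\quad\text{(except at leaves)},\qquad\pi_I\ge e^{-Dy(I)}\delta_{z,I}\quad(z=1,2).\tag{7}
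$$

Leaves receive the law in (a). If $y(I)=\Sigma(I)$, take $\pi_I=\bar\pi_I$. Otherwise call $I$ *modified*. For each of its blocks $V$, put $\nu_V=\bigotimes_{J\in\mathcal M(V)}\pi_J$, and define

$$
\pi_I=\bar\pi_I+e^{-Dy(I)}\sum_{z=1}^2\ \bigotimes_V(\delta_{z,V}-\nu_V).\tag{8}
$$

This signed measure has total mass one. Expanding the product for a given $z$ yields $\delta_{z,I}$, together with signed copies of

$$
\lambda_{z,S}=\delta_{z,S}\otimes\bigotimes_{V\not\subseteq S}\nu_V,\qquad S\subsetneq I.
$$

Fix $S$. The families $\mathcal M(S)$ and $\mathcal M(V)$, for $V\not\subseteq S$, together partition $I$. Every node strictly between $I$ and a member of this partition meets at least two blocks. There are fewer than $m$ such nodes on each of the levels $1,\dots,j-1$. Apply the first inequality of (7) at these nodes, and the second at the members of $\mathcal M(S)$. This gives

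$$
\bar\pi_I\ge2^{-m(j-1)}e^{-Dy^*}\lambda_{z,S}.
$$

There are at most $2^{m+1}$ pairs $(z,S)$, and $y(I)=y^*+(j+1)m$. The negative terms of (8) are therefore bounded in total by

$$
2^{mj+1}e^{-D(j+1)m}\,\bar\pi_I\le\tfrac12\bar\pi_I.
$$

Hence $\pi_I$ is a probability law and satisfies (7). Let $Z$ have the law of the root.

**Step 3: marginals and mixing.** The perturbation in (8) vanishes when any whole block is summed out. Since there are at least two blocks, it preserves one-point marginals. This proves (a).

Fix $u<v$ and put $g=x_v-x_u$. Descend the chain of nodes containing both points, replacing $\pi_I$ by $\bar\pi_I$ at each one. The final law is a product over nodes, none of which contains both points. Under it, $Z_{\le u}$ and $Z_{\ge v}$ are independent.

Only modified nodes change the law. Consider one at level $j$. If $g\ge4\ell_j$, a whole block lies strictly between the two points, so the law of $(Z_{\le u},Z_{\ge v})$ is unchanged. Otherwise it changes in total variation by at most $2^me^{-Dy(I)}$, which is at most $e^{-D\ell_j}$ by (6). The total change is at most

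$$
\sum_{j:\,\ell_j>g/4}e^{-D\ell_j}\le2e^{-Dg/4}.
$$

This proves (b).

**Step 4: the certificate.** Put $\rho_j=\prod_{i=1}^j\{1+(i+1)2^{-i}\}^{-1}$, so that $\rho_j\ge e^{-3}$. To each level-$j$ node we attach an integer vector $0\le\mu_I\le q\mathbf 1_I$ with

$$
\rho_j\,y(I)\le\mu_I(I)\le y(I).\tag{9}
$$

For a leaf, take $\mu_I=q\mathbf 1_I$. Every other node adds the vectors of certain disjoint descendants, called its *suppliers*, and may *erase* some pieces.

- If $I$ is not full, its suppliers are its children and nothing is erased.
- If $I$ is full but not dense, its suppliers are its children. Erase the piece on which their sum has least mass, setting the sum to zero there. The retained fraction is at least $1-1/m\ge(1+2^{-j})^{-1}$.
- If $I$ is dense, its suppliers are $\mathcal M(S^*)$, and the pieces outside $S^*$ are erased. By (6) and $m\le2^j$, we have $y(I)\le y^*\{1+(j+1)2^{-j}\}$. The sum thus has mass at least $\rho_{j-1}y^*\ge\rho_jy(I)$. If its mass exceeds $y(I)$, remove units until equality holds.

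This proves (9). Every full node erases at least one piece, and in all three cases the following holds:

$(*)$ A descendant of $I$ that meets no piece erased by $I$ is a supplier of $I$ or lies below one.

Let $\mu$ be the vector of the root. Then (7) and (9) give (c).

**Step 5: gaps in the certificate.** Call the root *used*, and call every supplier of a used node used. On a used node $I$ we have $\mu\le\mu_I$, so $\mu$ vanishes on every piece that $I$ erases.

Let $W$ be as in (d), let $g$ be its largest gap, and choose $j$ with $\ell_{j-1}\le g<\ell_j$. Then $1\le j<j_*$. The set $H$ of all points in the hull of $W$ lies in one $j$-cluster. A piece erased by a used node of level at least $j$ is longer than $g$ and contains no point of $W$. Every such piece is therefore disjoint from the hull of $W$.

Applying $(*)$ downward from the root shows that every level-$j$ node contained in $H$ is used. Such a node cannot be full, since it would erase a piece inside the hull of $W$. Only the last node of a cluster can fail to be full. Hence $H$ meets at most two level-$j$ nodes.

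Now expand $\mu$ through suppliers, stopping on first reaching a level at most $j$. This gives $\mu\le\sum_J\mu_J$ over disjoint nodes $J$, each of which supplies a used node $I$ of level above $j$.

Suppose such a $J$ meets $H$ and has level below $j$. Its parent is a descendant of $I$ that is neither a supplier nor below one. By $(*)$, the parent meets a piece erased by $I$, so it is not contained in $H$. It therefore has at least two points and contains an endpoint of $H$. There are at most two such parents on each level. By (5) and (9),

$$
\mu(W)\le2\cdot12\ell_j+\sum_{i=1}^j2\cdot12\ell_i\le56\ell_j\le224g.
$$

This proves (d). ∎

### B.4 From labels to noise

**Proof of Theorem 3.4.** Let $f$ be the density of $F$. For $i\in A$, put

$$
t_i=\kappa/\sigma_i,\qquad h_i=-\log\int\sqrt{f(x)f(x-t_i)}\,dx.
$$

For Gaussian $F$, we have $h_i=t_i^2/8$ and $a_i(\kappa)\asymp t_i^2$. For Student $F$, we have $a_i(\kappa)\asymp\log(1+t_i^2)$. In that case, finite Fisher information gives $h_i=O(t_i^2)$ near zero, and $e^{-h_i}\ge\mathbb P(|\xi_i|>t_i/2)$ for all $t_i$. Thus in both cases $h_i\le C_Fa_i(\kappa)$ for some $C_F\ge1$. By Proposition 2.4, it suffices to prove the theorem with $\mathcal C_h$ in place of $\mathcal C_\kappa$. Fix $D=8(b+5)$.

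*Drawing a group of coordinates.* For $U\subseteq A$, let $F_U$ be the product law with marginals $F$. Let $o_U$ be the mass of the minimum of $F_U$ and its translate by $t_U$. Le Cam's inequality gives $o_U\ge\frac12e^{-2h(U)}$.

Let $R_U^1$ be this minimum, normalized to a probability law, and let $R_U^2$ be its translate by $-t_U$. Both are at most $F_U/o_U$. For any $p\le\frac14e^{-2h(U)}$, there is consequently a probability law $R_U^0$ with

$$
F_U=pR_U^1+pR_U^2+(1-2p)R_U^0.\tag{10}
$$

Suppose disjoint groups carry labels, and the label of each group equals 1 and 2 with the same probability $p$, small enough for (10). Given the labels, draw the groups independently, using $R_U^z$ for label $z$. Each group then has law $F_U$. Moreover, the laws of $\xi$ and $\xi+t$ on these coordinates both dominate

$$
\min_{z=1,2}\mathbb P(\text{all labels equal }z)\cdot\bigotimes_UR_U^1.\tag{11}
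$$

Call $i\in A$ *heavy* if $h_i>1$, and *light* otherwise. We generate the heavy and light coordinates independently of each other. Coordinates outside $A$ are independent draws from $F$. It then suffices to check mixing between $\xi_{\le s}$ and $\xi_{\ge s'}$ for $s<s'$ in $A$. Write $g=s'-s$.

*Heavy coordinates.* Put $q_i=\lceil h_i\rceil\le2h_i$, and visit the heavy indices in nonincreasing order of $q_i$. If an existing leader $l$ has $|i-l|\le q_l$, assign $i$ to it. Otherwise make $i$ a leader and assign it to itself.

The leaders satisfy (4) at their own positions, so Lemma B.2 gives them labels. Treat each heavy index as a group carrying its leader's label. This is allowed in (10), because $q_l\ge q_i$. By (d), the vector $\mu/224$ is dispersed, and it is at most $h$. The mass in (11) is therefore at least

$$
\exp\{-224e^3D\,\mathcal C_h(A)\}.\tag{12}
$$

A leader $l>s+g/4$ that serves an index at most $s$ has $q_l\ge l-s$. A leader $l<s'-g/4$ that serves an index at least $s'$ has $q_l\ge s'-l$. By (a), all these leaders have label zero except with probability at most $4\sum_{k>g/4}e^{-Dk}\le8e^{-Dg/4}$.

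Outside that event, the labels of the past and of the future agree with fixed functions of the labels of leaders at most $s+g/4$ and at least $s'-g/4$, respectively. These two families are at least $g/2$ apart. By (b), the heavy past and future are within total variation $14e^{-Dg/8}$ of an independent pair.

*Light coordinates.* If their total $h$-mass is below 1, make them independent. The two laws then overlap by at least $e^{-2}/2$ on these coordinates.

Otherwise, partition $A$ into consecutive intervals $U_1,\dots,U_n$, each with light $h$-mass in $[1,3]$. The light indices of each interval form a group. Apply Lemma B.2 with

$$
q_u=1,\qquad x_{u+1}-x_u=|U_u|+|U_{u+1}|.
$$

Here (10) applies because $e^{-D}\le e^{-6}/4$.

Let $S$ be the support of the certificate. For $u<v$,

$$
x_v-x_u\le4\max\{|U_u|,|U_v|,\operatorname{dist}(U_u,U_v)\}.
$$

By (d), the family $(U_u)_{u\in S}$ satisfies Lemma B.1 with $\eta=1/896$. On each interval kept by that lemma, place total mass $\eta/2$, dominated by $h$.

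This vector is dispersed. A run within one interval has mass at most 1. A run meeting $r\ge2$ intervals has mass at most $r\eta/2\le\eta(r-1)$, and it contains a gap of at least that size. Hence $|S|\le5376\,\mathcal C_h(A)+2$, and the mass in (11) is at least

$$
\exp\{-e^3D(5376\,\mathcal C_h(A)+2)\}.\tag{13}
$$

For mixing, let $s\in U_u$ and $s'\in U_v$. If $u<v$, then $x_v-x_u\ge g$ and (b) applies directly.

If $u=v$, each neighbor of $x_u$ is at distance at least $g$. Applying (b) twice puts the law of $Z$ within $12e^{-Dg/4}$ of

$$
\mathcal L(Z_{<u})\otimes\mathcal L(Z_u)\otimes\mathcal L(Z_{>u}).
$$

Under this law the three parts of the noise are independent, and the middle part has independent coordinates by (10). In either case, the light past and future are within $12e^{-Dg/4}$ of an independent pair.

*Conclusion.* Combining the two parts gives

$$
\beta(g)\le3(14+12)e^{-Dg/8}=78e^{-(b+5)g}\le e^{-bg}.
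$$

The overlap bounds of the independent parts multiply, so (12) and (13) complete the proof. ∎

**Proof of Corollary 3.5.** The two error probabilities of any test sum to at least $1-\operatorname{TV}$. This gives the lower bound in part 1. It also gives part 2, where the two counts are 0 and 2. The upper bound in part 1 follows from Lemma 3.2 for the test $\widehat\theta_{A,\kappa}>\kappa/2$.

In part 3, the two level vectors differ by $\kappa\mathbf 1_A$, and total variation is invariant under a common translation. The open $d$-balls of radius $d(\tau,\tau')/2$ around $\tau$ and $\tau'$ are disjoint, so the testing bound applies again. ∎

### B.5 Mass thresholds and model verification

**Proof of Proposition 4.1.** A dispersed vector on $n$ adjacent reliable units is either one atom, of mass at most $n$, or has mass at most its largest gap, which is below $n$. The other units add at most 1. With spacing $n^2$, the restriction of $a$ to the reliable units is dispersed and has mass $n^2$. ∎

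**Proof of Theorem 4.2.** Capacity is at least the largest entry, so we may assume $h\le x$. Write $\Phi(z)=\Phi(z,h)$, which is nondecreasing in $z$. The residue-class argument for (2), with modulus $\lceil z\rceil$, gives $\Phi(z)\le z\lceil z\rceil\le2z^2$ for $z\ge1$.

Suppose $z\ge1$ and $a(A)>2\Phi(z)+4zh$. Take the shortest prefix and the shortest suffix of $A$ with mass above $\Phi(z)$. Each has capacity at least $z$ and mass at most $\Phi(z)+h$. They leave mass above $2zh$ uncovered, so they are more than $2z$ apart. By (1), $\mathcal C_a(A)\ge2z$. Therefore

$$
\frac{\Phi(2z)}{2z}\le\frac{\Phi(z)}z+2h.
$$

Start from $z=\max(1,h)$ and double until the argument first reaches $x$. This takes at most $\log_2(2x/h)$ steps and gives

$$
\Phi(x)\le4x\{1+h+h\log_2(2x/h)\}\le8\Psi.
$$

For the lower bound, we claim that a dispersed vector of mass $m>0$ with entries at most $\eta$ has support diameter at least $m\log_2(m/\eta)$. This is clear for one atom. Otherwise, split the vector at a gap of length at least $m$ into masses $m_1$ and $m_2$. The claim follows by induction, since binary entropy is at most one bit:

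$$
m+m_1\log_2(m_1/\eta)+m_2\log_2(m_2/\eta)\ge m\log_2(m/\eta).
$$

The constant profile $h/2$ on $\lceil x\log_2(2x/h)\rceil$ units thus supports no dispersed vector of mass $x$, so its capacity is below $x$. Its mass is at least $\frac12xh\log_2(2x/h)$. Any profile of total mass $x/2$ also has capacity below $x$. The larger of these two masses is at least $\Psi/4$. ∎

**Proof of Corollary 4.3.** Here $a_i(\kappa)\asymp\kappa^2\sigma_i^{-2}$ and $\Lambda\asymp\log N$. Theorem 4.2 with $x=2\Lambda$ turns the mass requirement into the hypothesis of Theorem 3.3. With $x=\Lambda$, it turns the conclusion into the stated error bound.

Conversely, take the constant profile from the preceding proof, with $x$ a sufficiently small multiple of $\log N$. Use entries $x/2$ in the unrestricted case, and a small constant multiple of $h$ in the capped case. The passage has $O(\log N\log\log N)$ units, so it fits in the interior of the document. Its inverse-variance mass has order $\Psi_N/\kappa^2$, while $\varepsilon(A)/2>\delta$. Apply parts 2 and 3 of Corollary 3.5, with $d$ the inverse-variance distance. ∎

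**The Huber model and the proof of (3).** Let $\rho_c$ be the Huber loss with cutoff $c$, let $\psi_c$ be its derivative, and put $Q_i(\theta)=\mathbb E\rho_c(\sqrt{w_i}(Y_i-\theta))$. The curvature assumption of Tian et al. gives, for $i\in I_j$,

$$
Q_i(\theta_j\pm t)-Q_i(\theta_j)\ge m_0w_it^2/2,\qquad0<t\le r_0.
$$

By convexity, $\pm Q_i'(\theta_j\pm t)\ge m_0w_i\min(t,r_0)/2$ for every $t>0$. Definition 2.1 therefore holds with

$$
\chi_i(y)=\psi_c(\sqrt{w_i}\,y)/c,\qquad\gamma_i(t)=m_0\sqrt{w_i}\min(t,r_0)/(4c).
$$

The spare factor of two ensures that $\gamma_i\le1/2$.

For $\kappa\le r_0$, it follows that $a_i(\kappa)\ge c_1\kappa^2w_i$, where $c_1=m_0^2/(400c^2)$. Apply Theorem 4.2 to the profile $c_1\kappa^2w$, and use $\bar h\log_2(2x/\bar h)\le1+h\log_2(2x)$. Every interval with $\mathcal C_\kappa<2\Lambda$ then has $w$-mass $O(\Lambda/\kappa^2+w_{\max}\Lambda\log\Lambda)$. Theorem 3.3 now gives (3). ∎
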